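# A Cube-Root Lower Bound on the Parallel Complexity of Narrow Convex Nested Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of convex monotone layers, nested stochastic composite optimization (NSCO) has the same $\mathcal O(1/\epsilon^2)$ oracle complexity as the one-layer problem. The methods that attain this bound call the layers one after another. This raises the question: "can a narrow convex composition of $k$ layers be minimized in polylogarithmically many parallel rounds?" We show that it cannot. Fix $\delta>0$, let $k$ be large, and let the width $n$ lie between a sufficiently large power of $\log k$ and $k^2$. Every randomized method making quasi-polynomially many queries per round then needs more than $(kn)^{1/3}k^{-\delta}$ rounds to reach constant accuracy. The hard problems have one decision variable, exact oracles, and layers that are nonexpansive in the maximum norm. The proof rests on an error reduction theorem, by which narrow convex monotone layers can carry out long discrete computations. The same theorem shows that explicitly given problems of this type with polylogarithmic width all lie in NC if and only if $\mathrm{SC}\subseteq\mathrm{NC}$. The oracle bound is tight up to the factor $k^\delta$ at $n=k^2$. For smaller widths its optimality is left open.

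## 1 Introduction

### 1.1 Motivation

Nested problems of the form

$$\min_{x\in X}\{f(x):=f_1\circ f_2\circ\cdots\circ f_k(x)+u(x)\},\qquad f_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}},\quad n_0=1, \tag{1.1}$$

arise in reinforcement learning and in risk-averse optimization, where each layer represents one stage of a decision process. We call $k$ the *depth* and $\max_i n_i$ the *width*. The early methods for (1.1) had worse oracle complexities than those for a single layer [2, 3]. Zhang and Lan [1] obtained the one-layer order $\mathcal O(1/\epsilon^2)$ under *compositional convexity*. This assumption holds in particular if all layers are convex and $f_1,\dots,f_{k-1}$ are non-decreasing. See also [4] for smooth problems.

These results count oracle calls. When $k$ is large, it also matters how many of the calls must wait for earlier ones. An iteration of the sequential dual method in [1], like an evaluation of the chain rule, passes through the layers in order. Yet the oracles may be called at arbitrary points, so a method could query all layers at once and then correct its guesses for the intermediate values. This leads to the following question.

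> **Can a narrow convex nested problem be solved in a number of parallel rounds that is polylogarithmic in its depth?**

On the one hand, there is evidence for a positive answer. Affine layers are learned in one round, and products of narrow Jacobians can be formed in logarithmic depth [5]. Contracting nonlinear recursions can be evaluated in polylogarithmic time [6]. Convexity should help further. In epigraph form, (1.1) becomes a convex program with $k$ small blocks, on which interior-point methods take $\widetilde{\mathcal O}(\sqrt{kn})$ iterations (see [7] and [8, Section 1.2]).

On the other hand, the lower bounds we know do not cover the question. The closest are due to Colin, Dos Santos and Scaman [9]. Their bounds are linear in the depth, but they restrict the queries of a layer to a span built from the answers of its neighbors, which forbids guessing. The bounds for unrestricted parallel methods [10, 11, 12] need a dimension polynomial in the number of rounds. The P-completeness of finite-horizon Markov decision processes [13] likewise uses polynomially many states.

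There is a reason for this difficulty. To force many rounds, a hard problem must pass a hidden message through many layers. In the standard constructions, each step weakens the message by an amount that is inverse polynomial in the dimension. A non-convex layer could repair the message by rounding, but rounding is not convex.

### 1.2 Our Contributions

We answer the question in the negative, already for the following small class of problems.

**Definition 1.** A *Bellman layer* is a map in which every output coordinate is the maximum of finitely many convex combinations of the input coordinates. Problem (1.1) is a *Bellman instance* if

- $X=[-1,1]$ and $u=0$;
- $f_k(x)=(x,-x,v_0)$ for a fixed $0/1$ vector $v_0$;
- $f_1,\dots,f_{k-1}$ are Bellman layers.

A Bellman layer is one stage of a Markov decision process without running rewards. Equivalently, it is a vector of polyhedral coherent risk measures. Bellman instances are compositionally convex, and all their layers are nonexpansive in the maximum norm.

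**Table 1.** Rounds needed for Bellman instances, with constant accuracy and polynomially many queries per round.

| Width | Rounds | Reason |
|---|---|---|
| any | at most $k$ | evaluate $f$ on a grid |
| constant | $1$ | tabulate every layer on a grid |
| $n=(\log k)^C$, with $C$ large | at least $k^{1/3-\delta}$ | Theorem 3 |
| $(\log k)^C\le n\le k^2$ | at least $(kn)^{1/3}k^{-\delta}$ | Theorem 3 |

The development has four steps.

First, we prove an error reduction theorem. Suppose a sequence of Bellman layers computes an encoded word with error $1/2$. We combine copies of it to compute the same word with a small error, and the width grows only by an *additive* term. Applied recursively, this simulates $R$ steps of a computation on polylogarithmically many bits by $R^{3+\delta}$ layers of polylogarithmic width.

Second, we simulate a chain of hidden steps, which gives the lower bounds in Table 1. They hold for all randomized methods, with arbitrary query points and unlimited computation between rounds. For comparison, an average of $k$ convex $1$-Lipschitz functions on $[-1,1]$ is minimized in one round. The difficulty therefore comes from the nesting alone.

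Third, we extend the bound to the other layer types of [1]. It holds for $\mathcal O(kn)$-smooth layers with a strongly convex objective, and for layers with prox oracles. It also holds for one convex monotone layer applied repeatedly, whose iterates are $\mathcal O(k^2)$-Lipschitz.

Fourth, we remove the oracle. Explicit Bellman instances of polylogarithmic width capture exactly the class SC, that is, polynomial time with polylogarithmic space.

Several ingredients come from earlier work. Viewing a Markov decision process as a proof system with a small verifier is classical [14]. The line test in Lemma 1 is the standard device for merging two claims about a low-degree polynomial [15, 16]. Recursive amplification goes back to Valiant [17], and recursive proof systems for space-bounded computation appear in [18]. The exponent $1/3$ also occurs in the coin problem for narrow branching programs [19]. Hiding a linear piece behind a convex "wall" is due to Bubeck et al. [12], and the round-by-round argument follows [10, 11]. To our knowledge, the error reduction theorem and its consequences are new.

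Section 2 develops the error reduction, and Section 3 proves the lower bound. Section 4 treats other layer types, Section 5 treats explicit problems, and Section 6 concludes.

### 1.3 Notations & Assumptions

- Logarithms are to base $2$. Inequalities, maxima and the addition of a scalar act on vectors coordinatewise.
- In each *round*, a method submits at most $Q$ pairs $(i,y)$ with $y\in\mathbb R^{n_i}$. For each pair it receives $f_i(y)$ and a subgradient of every coordinate of $f_i$. The pairs may depend on a random seed and on all earlier rounds. The rule selecting the subgradients is part of the instance. Exact oracles are special stochastic oracles, so our bounds apply to NSCO.
- A *program* $G$ is a nonempty sequence of Bellman layers, identified with their composition. Its *length* is the number of layers, and its *width* is the largest dimension that occurs. Copying, deleting and permuting coordinates are Bellman operations. A program can therefore act on some coordinates while carrying the others along unchanged.
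- Every program is non-decreasing and satisfies $G(\alpha v+\eta)=\alpha G(v)+\eta$ for $\alpha\ge0$ and $\eta\in\mathbb R$. In particular, it maps $[0,1]$-valued vectors to $[0,1]$-valued vectors.
- We write $v\approx_\eta y$ if $y\le v\le y+\eta$. For $\alpha\in[0,1]$, the preceding properties give

$$v\approx_\eta\alpha y\quad\text{and}\quad G(y)\approx_{\eta'} y'\qquad\Longrightarrow\qquad G(v)\approx_{\eta+\eta'}\alpha y'. \tag{1.2}$$

## 2 Error Reduction with Bellman Layers

This section shows how narrow programs can perform long computations. Subsection 2.1 gives the construction, Subsection 2.2 states its guarantees, and Subsection 2.3 contains the proofs.

### 2.1 The Construction

Fix integers $m,c\ge1$. Put $\nu=\lceil(2m)^{1/c}\rceil$ and $d=c(\nu-1)$, and let $p>d$ be a prime. We will use

$$\gamma=d/p,\qquad t=\lceil\log p\rceil,\qquad E=p^{c+1},\qquad \lambda=14m^2t\gamma,\qquad D=32m^2tE. \tag{2.1}$$

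The oracle bound needs only $c=1$. Larger values of $c$ appear in Section 5.

Choose distinct points $z_1,\dots,z_{2m}$ in the grid $\{0,\dots,\nu-1\}^c\subseteq\mathbb F_p^c$. Let $\chi_i$ be the Lagrange polynomial that equals $1$ at $z_i$ and $0$ elsewhere on the grid. Its total degree is at most $d$. To a word $w\in\{0,1\}^{2m}$ we attach the polynomial $P_w=\sum_iw_i\chi_i$.

A *claim* is a pair $e=(z,y)\in\mathbb F_p^c\times\mathbb F_p$. It is *true for $w$* if $P_w(z)=y$. In particular, the claim $(z_i,\beta)$ says that $w_i=\beta$. A *register* is a vector in $\mathbb R^E$ indexed by the claims. The word $w$ is encoded by the register $\mathbf 1_w$, the indicator of its true claims.

An *instruction* is an assignment $w_i\leftarrow\varphi(w_i,w_j,w_l)$, where $\varphi$ is a Boolean function.

**Lemma 1.**

a) *For every claim $e$ there is a Bellman layer $\Phi^e$ such that $\Phi^e(\mathbf 1_w)\approx_\gamma\mathbf 1_w(e)\,\mathbf 1_w$ for all $w$.*

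b) *For every instruction there is a program $I$ of length $4$ and width $8E$ such that $I(\mathbf 1_w)\approx_{3\gamma}\mathbf 1_{w'}$ for all $w$, where $w'$ is the result of the instruction.*

The second half of a word serves as scratch space. For $a\in\{0,1\}^m$ we write $[a]=\mathbf 1_{(a,0)}$. A program $G:\mathbb R^E\to\mathbb R^E$ *maps $a$ to $b$ with error $\eta$* if $G([a])\approx_\eta[b]$. By (1.2), errors add under composition, so Lemma 1 alone supports only about $1/\gamma$ instructions.

No program increases the difference between the largest and the smallest coordinate of its input. Hence an error cannot be removed by post-processing. Instead, we keep the clean register and use an inaccurate program $G$ only to scale it.

Let $Z$ execute the $m$ instructions $w_{m+j}\leftarrow0$, and let $I_{j,\beta}$ execute $w_{m+j}\leftarrow\beta$. For $j\le m$ and $\beta\in\{0,1\}$, define the *filter* $F_{j,\beta}:\mathbb R^E\to\mathbb R^E$ by

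$$F_{j,\beta}(v)_e:=\big(G\circ Z\circ\Phi^e(v)\big)_{(z_j,\beta)}. \tag{2.2}$$

The filter runs one copy of $G$ for each claim $e$, and these copies run one after another. We will see that it preserves the register when $\beta$ is the correct $j$-th output bit, and scales it by at most $1/2$ otherwise.

**Algorithm 1.** The program $\mathrm{Amp}(G)$, applied to a register $v$.

1. For $j=1,\dots,m$, replace $v$ by
$$A_j(v):=\max\{I_{j,0}\circ F_{j,0}^{\,t}(v),\ I_{j,1}\circ F_{j,1}^{\,t}(v)\},$$
where $F^t$ is the $t$-fold composition. The two terms are computed one after the other.
2. Execute the instructions $w_j\leftarrow w_{m+j}$ for $j=1,\dots,m$, and then apply $Z$.

### 2.2 Error Reduction Results

**Theorem 1.** *Let $G:\mathbb R^E\to\mathbb R^E$ be a program of length $K$ and width $n'$. Then $\mathrm{Amp}(G)$ has length at most $DK$ and width at most $\max\{n',8E\}+3E$. Whenever $G$ maps $a$ to $b$ with error $1/2$, the program $\mathrm{Amp}(G)$ maps $a$ to $b$ with error $\lambda$.*

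**Theorem 2.** *Let $r\ge2$ and $H\ge0$ be integers with $r\lambda\le1/2$, and put $R=r^H$. Let $G_1,\dots,G_R:\mathbb R^E\to\mathbb R^E$ be programs of length at most $K$ and width at most $n'$. There is a program $P$ with*

$$\text{length at most } KD(rD)^H\qquad\text{and width at most } \max\{n',8E\}+3E(H+1)$$

*that has the following property. If each $G_j$ maps $a_{j-1}$ to $a_j$ with error $1/2$, then $P$ maps $a_0$ to $a_R$ with error $\lambda\le1/4$. The program $P$ consists of copies of the $G_j$ and of layers that do not depend on them.*

Two remarks are in order. First, the width grows only with $H=\log R/\log r$. Second, take $c=1$ and ignore factors of $m$ and $t$. Then $r$ can be of order $p$, while $D$ is of order $p^2$. Each level thus multiplies the number of simulated steps by $p$ and the length by $p^3$. This is the origin of the cube root.

### 2.3 Proofs

**Proof of Lemma 1.** a) Let $e=(z,y)$. We define the output coordinate $e'=(z',y')$. If $z\ne z'$, set

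$$\Phi^e(v)_{e'}=\max_g\ \frac1p\sum_{s\in\mathbb F_p}v_{(z+s(z'-z),\,g(s))},$$

where $g$ ranges over the univariate polynomials of degree at most $d$ with $g(0)=y$ and $g(1)=y'$.

Let $v=\mathbf 1_w$, and let $g_w$ be the restriction of $P_w$ to this line. If both claims are true, then $g_w$ is admissible and the value is $1$. Otherwise every admissible $g$ differs from $g_w$. It then agrees with $g_w$ in at most $d$ points, so the value lies in $[0,\gamma]$.

If $e'=e$, set $\Phi^e(v)_{e'}=v_e$. If $z'=z$ and $y'\ne y$, let $\Phi^e(v)_{e'}$ be the mean of all coordinates of $v$. In this case the two claims cannot both be true, and the value at $\mathbf 1_w$ is $1/p\le\gamma$.

b) For the eight triples $\beta\in\{0,1\}^3$ in parallel, three layers compute

$$v^\beta=\Phi^{(z_i,\beta_1)}\circ\Phi^{(z_j,\beta_2)}\circ\Phi^{(z_l,\beta_3)}(v).$$

Let $v=\mathbf 1_w$. By a) and (1.2), we have $v^\beta\approx_{3\gamma}\mathbf 1_w$ if $\beta=(w_i,w_j,w_l)$, and $v^\beta\approx_{3\gamma}0$ otherwise.

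A fourth layer moves coordinate $(z,y)$ of $v^\beta$ to position $(z,\,y+(\varphi(\beta)-\beta_1)\chi_i(z))$, and takes the maximum over $\beta$. For the correct triple, this permutation sends $\mathbf 1_w$ to $\mathbf 1_{w'}$. ∎

**Proof of Theorem 1.** We begin with the error. Let $w$ be any word whose first half is $a$, and put $\alpha_{j,\beta}=G([a])_{(z_j,\beta)}$. The vector $G([a])$ is $[0,1]$-valued and satisfies $G([a])\approx_{1/2}[b]$. Hence

$$\alpha_{j,\beta}=1\ \text{ if }\beta=b_j,\qquad 0\le\alpha_{j,\beta}\le1/2\ \text{ otherwise}. \tag{2.3}$$

Lemma 1 and (1.2) give $Z\circ\Phi^e(\mathbf 1_w)\approx_{(3m+1)\gamma}\mathbf 1_w(e)[a]$. Apply $G$, using (1.2) with $y'=G([a])$ and $\eta'=0$, and read off the coordinate $(z_j,\beta)$. This yields

$$F_{j,\beta}(\mathbf 1_w)\approx_{4m\gamma}\alpha_{j,\beta}\mathbf 1_w. \tag{2.4}$$

The error in (2.4) does not involve the error of $G$. Iterating (2.4) with (1.2), we obtain

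$$F_{j,\beta}^{\,t}(\mathbf 1_w)\approx_{4mt\gamma}\alpha_{j,\beta}^{\,t}\mathbf 1_w.$$

Let $w'$ be the word $w$ with bit $m+j$ replaced by $b_j$. By (2.3), the term of $A_j(\mathbf 1_w)$ with $\beta=b_j$ is $\approx_{(4mt+3)\gamma}\mathbf 1_{w'}$. The other term lies between $0$ and $2^{-t}+(4mt+3)\gamma$. Since $2^{-t}\le1/p\le\gamma$, it follows that

$$A_j(\mathbf 1_w)\approx_{8mt\gamma}\mathbf 1_{w'}.$$

The first half of $w'$ is still $a$, so this applies for $j=1,\dots,m$ in turn. Starting from $[a]$, Step 1 ends with $v\approx_{8m^2t\gamma}\mathbf 1_{(a,b)}$. Step 2 turns $(a,b)$ into $(b,0)$ and adds an error of at most $6m\gamma$. The total is at most $\lambda$.

Next we count layers. For each claim, a filter uses one layer for $\Phi^e$, $4m$ layers for $Z$ and $K$ layers for $G$. One more layer keeps the required coordinate and deletes what is no longer needed. A filter therefore has length at most $E(K+4m+2)\le7mEK$. With one layer to duplicate $v$ and one for the maximum, $A_j$ has length at most

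$$2(7mtEK+4)+2\le24mtEK.$$

The total length is at most $24m^2tEK+8m\le DK$.

Finally, at any time only one copy of $G$, one layer $\Phi^e$ or one instruction is running. At most three further registers are carried along. They are the input of the current filter, its partial output, and the input or output of the other term of $A_j$. This gives the width bound. ∎

**Proof of Theorem 2.** The programs of level $0$ are $\mathrm{Amp}(G_1),\dots,\mathrm{Amp}(G_R)$. To form level $h+1$, split the programs of level $h$ into consecutive groups of $r$. Compose each group in order and apply $\mathrm{Amp}$ to the result.

If the programs of level $h$ have error $\lambda$, then each composed group has error $r\lambda\le1/2$. Theorem 1 restores the error to $\lambda$. Each new level multiplies the length by at most $rD$ and adds at most $3E$ to the width. Take $P$ to be the single program of level $H$. ∎

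## 3 Lower Complexity Bound

We now apply Theorem 2 to a computation whose steps are hidden. Subsection 3.1 states the result, Subsection 3.2 constructs the hard problem, and Subsection 3.3 analyzes it.

### 3.1 The Result

**Theorem 3.** *For every $\delta\in(0,1/3)$ and $A\ge1$ there are constants $C$ and $k_0$ with the following property. Let $k\ge k_0$ and $(\log k)^C\le n\le k^2$. Consider a randomized method that makes $Q\le2^{(\log k)^A}$ queries per round and outputs $\bar x\in[-1,1]$ after at most*

$$(kn)^{1/3}k^{-\delta}$$

*rounds. Then there is a Bellman instance of depth $k$ and width at most $n$ on which $\mathbb E[f(\bar x)]-\min_Xf>1/16$.*

We make three remarks on this result.

First, for any $\theta<1/3$, it rules out every method with $k^{\theta}\,\mathrm{poly}(n,\log k,1/\epsilon)$ rounds and polynomially many queries. In particular, it answers the question of Subsection 1.1.

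Second, the instances are stable. Every partial composition is $1$-Lipschitz in the maximum norm, hence $\sqrt n$-Lipschitz in the Euclidean norm. We do not bound the *product* of the layers' Euclidean Lipschitz constants, which is the quantity in the estimates of [1]. The theorem makes no claim about problems for which that product is small.

Third, $k$ rounds always suffice for a Bellman instance. The bound is therefore tight up to the factor $k^\delta$ when $n=k^2$.

### 3.2 The Hard Problem

We first turn a program into an optimization problem. Given $P:\mathbb R^E\to\mathbb R^E$, let the innermost layer be $x\mapsto(x,-x,[0])$. Run $P$ on the register while carrying $x$ and $-x$. Let $y_\beta$ be coordinate $(z_1,\beta)$ of $P([0])$. One last Bellman layer produces

$$f(x)=\tfrac12\max\{y_1+x,\ y_0-x\}. \tag{3.1}$$

This adds two to the length and two to the width.

**Lemma 2.** *Suppose $P$ maps $0$ to $b$ with error $1/4$. Call $x$ wrong if $b_1=1$ and $x\ge0$, or if $b_1=0$ and $x\le0$. Every wrong $x$ satisfies $f(x)-\min_Xf\ge3/16$.*

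*Proof.* By symmetry, let $b_1=1$. Then $y_1=1$ and $y_0\le1/4$. Hence $f(x)\ge1/2$ for $x\ge0$, while $f(-3/8)\le5/16$. ∎

**Parameters.** Let $c=1$ and set

$$m=2\lceil3(\log k)^A\rceil,\qquad N=2^{m/2}\ge k^2Q,\qquad\kappa=\lceil3/\delta\rceil,\qquad r=m^\kappa.$$

Choose a prime $p\in[m^{\kappa+4},2m^{\kappa+4}]$. Then $d<2m$ and $t=\mathcal O(\kappa\log m)$. For large $k$, (2.1) gives

$$r\lambda\le28t/m\le1/2,\qquad D\le m^{2\kappa+11},\qquad rD\le r^{3+11/\kappa}. \tag{3.2}$$

The numbers $m$, $r$, $p$ and $D$ are polylogarithmic in $k$. Choose a second prime $q\in[\sqrt n/(2D),\sqrt n/D]$. If $C$ is large, such a prime exists and satisfies $q\ge8m$. Put $r_0=\lfloor q/(8m)\rfloor\ge1$, so that

$$\frac{\sqrt n}{32mD}\le r_0\le\frac{\sqrt n}{8mD}. \tag{3.3}$$

Finally, let $H\ge0$ be the largest integer with $(rD)^H\le k/\sqrt n$. Put $S=r_0r^H$, and note that $S\le k$.

**Hidden steps.** These use a second encoding, which exploits the available width. Regard $a\in\{0,1\}^m$ as the polynomial $a(s)=\sum_ia_is^{i-1}$ over $\mathbb F_q$. Let $\hat a\in\{0,1\}^{\mathbb F_q^2}$ be the indicator of its graph. For $v\in\mathbb R^{\mathbb F_q^2}$, define

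$$\mu_a(v)=\frac1q\sum_{s\in\mathbb F_q}v_{(s,a(s))}.$$

Then $\mu_a(\hat a)=1$, and $\mu_{a'}(\hat a)\le(m-1)/q$ for $a'\ne a$.

Let $\mathrm{Top}(v)$ consist of the $N$ words with the largest values $\mu_a(v)$, with ties broken lexicographically. The *wall* is

$$W(v)=\frac1N\sum_{a\in\mathrm{Top}(v)}\mu_a(v)=\max_{|\mathcal B|=N}\ \frac1N\sum_{a\in\mathcal B}\mu_a(v).$$

It is a maximum of convex combinations, and

$$a\notin\mathrm{Top}(v)\quad\Longrightarrow\quad\mu_a(v)\le W(v). \tag{3.4}$$

For words $a$ and $b$, define the Bellman layer

$$L_{a,b}(v)_e=\begin{cases}\max\{W(v),\mu_a(v)\}&\text{if }\hat b_e=1,\\ W(v)&\text{if }\hat b_e=0.\end{cases}$$

Since $N\ge q$, we have $0\le W(\hat a)\le1/N+(m-1)/q\le m/q$. Therefore

$$L_{a,b}(\hat a)\approx_{m/q}\hat b. \tag{3.5}$$

Two fixed Bellman layers $U$ and $V$ convert between the encodings. In both, each output coordinate is the maximum of the mean of all input coordinates and of the following averages.

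- For coordinate $e$ of $U:\mathbb R^E\to\mathbb R^{\mathbb F_q^2}$, take the average of the input over the support of $[a]$, for every $a$ with $\hat a_e=1$.
- For coordinate $e$ of $V:\mathbb R^{\mathbb F_q^2}\to\mathbb R^E$, take $\mu_a$, for every $a$ with $[a]_e=1$.

Distinct words share at most a fraction $\gamma$ of their true claims. The means of $[a]$ and $\hat a$ are $1/p$ and $1/q$. Hence

$$U([a])\approx_\gamma\hat a,\qquad V(\hat a)\approx_{m/q}[a]. \tag{3.6}$$

**The instance.** Let $a^0=0$, and draw $a^1,\dots,a^S$ independently and uniformly from $\{0,1\}^m$. Write $L_j=L_{a^{j-1},a^j}$, and set

$$G_i=V\circ L_{ir_0}\circ\cdots\circ L_{(i-1)r_0+1}\circ U,\qquad i=1,\dots,r^H.$$

Apply Theorem 2 to these programs and form the objective (3.1). Insert identity layers to make the depth exactly $k$.

### 3.3 Proof of Theorem 3

**Validity of the instance.** By (3.5) and (3.6), $G_i$ maps $a^{(i-1)r_0}$ to $a^{ir_0}$ with error

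$$\gamma+(r_0+1)m/q\le\gamma+1/4\le1/2.$$

So for every realization of the words, the program of Theorem 2 maps $0$ to $a^S$ with error $1/4$.

Each $G_i$ has length at most $3r_0$. By (3.3) and the choice of $H$, the resulting program has length at most

$$3r_0D(rD)^H\le 3k/(8m)\le k-2.$$

The width of the instance is at most $\max\{q^2,8p^2\}+3p^2(H+1)+2$. Since $q^2\le n/4$ and $H\le\log k$, this is at most $n$ when $C$ is large.

**Number of hidden steps.** By the maximality of $H$, we have $(rD)^{H+1}>k/\sqrt n$. Together with (3.2), this gives

$$r^{H+1}\ge(k/\sqrt n)^{1/(3+11/\kappa)}\ge(k/\sqrt n)^{1/3}k^{-2/\kappa}.$$

Using (3.3) and $2/\kappa\le2\delta/3$, we obtain for large $k$

$$S\ge\frac{(kn)^{1/3}k^{-2\delta/3}}{32mDr}>(kn)^{1/3}k^{-\delta}.$$

The method therefore runs for at most $S-1$ rounds.

**Information revealed in each round.** Only the copies of the layers $L_j$ depend on the random words. Their positions, and the coordinates on which they act, are fixed.

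Consider a query to a copy of $L_j$, and let $v$ be the part of the query point on which $L_j$ acts. The *public answer* is the answer of the layer in which every coordinate of $L_j$ is replaced by $W$. It uses the subgradient of $W$ given by $\mathrm{Top}(v)$.

If $a^{j-1}\notin\mathrm{Top}(v)$, the oracle returns the public answer. This is valid. Every coordinate of $L_j$ dominates $W$ everywhere and equals it at $v$ by (3.4), so it inherits the subgradients of $W$ at $v$. Otherwise the oracle returns a valid answer determined by the query, $a^{j-1}$ and $a^j$.

Now define a *simulated run* with the same random seed. In round $h$, queries to copies of $L_j$ with $j>h$ receive the public answer. All other queries receive the true answer. By induction, the queries of round $h$ in this run depend only on the seed and on $a^1,\dots,a^{h-1}$.

For $j>h$, the word $a^{j-1}$ is therefore uniform and independent of the queries of round $h$. For any one such query, it lies in $\mathrm{Top}(v)$ with probability $N/2^m=1/N$. If none of these events occurs, the true run and the simulated run coincide. They thus differ with probability at most $SQ/N\le1/k$.

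The output of the simulated run is independent of $a^S$. Hence it is wrong, in the sense of Lemma 2, with probability at least $1/2$. It follows that

$$\mathbb E\big[f(\bar x)-\min\nolimits_Xf\big]\ge\frac3{16}\Big(\frac12-\frac1k\Big)>\frac1{16}.$$

This expectation is over both the words and the seed, so some fixed choice of the words satisfies the same inequality. ∎

## 4 Other Types of Layers

The framework of [1] distinguishes smooth, structured non-smooth and general non-smooth layers. Theorem 3 concerns the last type. We now treat the other two, and the case of identical layers.

**Theorem 4.** *With possibly larger constants $C$ and $k_0$, the round bound of Theorem 3 remains valid in each of the following settings.*

a) *The layers $f_1,\dots,f_{k-1}$ are convex, non-decreasing and nonexpansive in the maximum norm. Their Jacobians are $300kn$-Lipschitz in the Euclidean norm, and $u(x)=x^2/100$.*

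b) *The instance is a Bellman instance. A query may also request a Euclidean prox-mapping of one coordinate of a layer, or of the conjugate of that coordinate.*

c) *The objective is one coordinate of $T^{k-1}$ applied to an affine function of $x$, and the method queries $T$. Here $T:\mathbb R^{n+3}\to\mathbb R^{n+3}$ is a single convex non-decreasing map. Its first $k$ iterates are $\mathcal O(k^2)$-Lipschitz in the maximum norm.*

*Proof.* a) Let $\tau=1/(300k)$, and replace $W$ by $W+2\tau$ in the layers $L_j$. Then replace every layer $g$ among $f_1,\dots,f_{k-1}$ by $\mathbb E\,g(\cdot+\xi)$, where $\xi$ is uniform on the cube of half-width $\tau$ centered at $0$. These changes preserve convexity, monotonicity and nonexpansiveness.

The gradient of each coordinate has $\ell_1$-norm at most $1$. The uniform densities on the cubes around $v$ and $v'$ differ by at most $\|v-v'\|_1/\tau$ in $L^1$. Hence the new Jacobians are $n/\tau$-Lipschitz in the Euclidean norm.

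If $a\notin\mathrm{Top}(v)$, then (3.4) gives $\mu_a\le W+2\tau$ on the whole cube around $v$. The smoothed layer then agrees with its public counterpart at $v$. It dominates that counterpart everywhere, so the Jacobians at $v$ agree as well. The information argument of Subsection 3.3 is unchanged.

Each layer moves by at most $3\tau$, so the composition moves by at most $3k\tau=1/100$. Also $0\le u\le1/100$ on $X$. A wrong point therefore has gap at least $3/16-3/100$. For $k\ge10$, we have $(3/16-3/100)(1/2-1/k)>1/16$.

b) By Moreau's identity, it suffices to treat the prox-mapping of a coordinate itself. Only the coordinates of the layers $L_j$ are unknown. Each of them equals $W$ or $\max\{W,\mu_{a^{j-1}}\}$.

Let the public answer be the requested prox point $v$ of $W$. If $a^{j-1}\notin\mathrm{Top}(v)$, then the coordinate dominates $W$ everywhere and equals it at $v$. So $v$ is also its prox point, and the proof of Theorem 3 applies.

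c) Let $B_1,\dots,B_{k-1}$ be the Bellman layers of the hard instance, in order of application. Pad them to maps $\mathbb R^n\to\mathbb R^n$ by ignoring extra inputs and repeating outputs. Define

$$T(v,s,s',\sigma)=\Big(\max_{i}\{B_i(v)+2(2is+\sigma-i^2)\},\ \ s+1,\ \ s'-1,\ \ \sigma+2s'-1\Big).$$

This map is convex and non-decreasing. Start with $v=(x,-x,[0])$, padded by zeros, and with $(s,s',\sigma)=(1,-1,-1)$.

Before the $j$-th application, the last three coordinates are $(j,-j,-j^2)$. The $i$-th offset is then $-2(i-j)^2$. All entries of $B_i(v)$ lie in $[-1,1]$, so the maximum equals $B_j(v)$. Thus the first coordinate after $k-1$ applications is $f(x)$.

Over $k$ steps, a perturbation of size $\eta$ changes $s$ and $s'$ by at most $\eta$, and $\sigma$ by at most $(2k+1)\eta$. It therefore changes $v$ by $\mathcal O(k^2\eta)$.

Finally, a query to $T$ is answered by $k-1$ parallel queries to the $B_i$. The claim follows from Theorem 3 with $A+1$ in place of $A$. ∎

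## 5 Application to Explicit Markov Decision Processes

The layers of Section 3 have very many linear pieces and are accessed through an oracle. We now show that the obstruction does not depend on this.

Let $\mathrm{BELLMAN}_C$ be the following task. The input has length $L$ and lists all convex combinations in all layers of a Bellman instance. The width and the bit length of each weight are at most $(\log L)^C$. The goal is to output a $1/8$-optimal point. In other words, the input is a finite-horizon Markov decision process with polylogarithmically many states per stage.

Recall that SC consists of the languages decidable simultaneously in polynomial time and polylogarithmic space. The class NC consists of those decidable by logspace-uniform circuits of polynomial size and polylogarithmic depth. Whether $\mathrm{SC}\subseteq\mathrm{NC}$ is a long-standing open question.

**Theorem 5.** *Every $\mathrm{BELLMAN}_C$ is solvable in polynomial time and polylogarithmic space. Conversely, every language in SC reduces in logarithmic space to some $\mathrm{BELLMAN}_C$, with the answer given by the sign of the solution. Consequently, all the problems $\mathrm{BELLMAN}_C$ are solvable in NC if and only if $\mathrm{SC}\subseteq\mathrm{NC}$.*

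*Proof.* For the first statement, evaluate $f$ at the multiples of $1/16$ in $[-1,1]$. Proceed layer by layer, and round each coordinate with error at most $1/(32k)$. By nonexpansiveness, each value is found within $1/32$. Since $f$ is $1$-Lipschitz, the best grid point is $3/32$-optimal. Only a constant number of intermediate vectors are stored at any time.

For the converse, fix a language in SC and an input of length $\ell$. One step of the machine can be simulated by instructions as follows. Scan all input positions to fetch the symbol under the input head, with the input bits hard-wired. Then update the work configuration with a circuit of polylogarithmic size.

This gives a list of $R=\ell^{\mathcal O(1)}$ instructions on $m=\lceil\log\ell\rceil^{A}$ bits, for some integer $A\ge1$. The list maps the zero word to a word whose first bit is the answer, and it can be printed in logarithmic space.

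In (2.1), take $c=2A$ and a prime $p\in[m^5,2m^5]$, and let $r=m$. Then $d=\mathcal O(\sqrt{\log\ell})$. For large $\ell$, we have $d\le m$ and $r\lambda\le14t/m\le1/2$. Pad the list with trivial instructions so that $R=r^H$.

Apply Theorem 2 to the programs of Lemma 1 b), and form the objective (3.1). Since $D=r^{\mathcal O(1)}$, the depth is polynomial in $\ell$. The width is polylogarithmic. Each coordinate of each layer is a maximum of at most $p^{d+1}=\ell^{o(1)}$ averages, whose weights have $\mathcal O(\log m)$ bits. So the instance has polynomial size, and identity layers ensure $L\ge\ell$.

The layers can be printed in order by running the recursion. Each of its $H+1$ levels needs counters of $\mathcal O(\log m)$ bits, which gives $\mathcal O(\log\ell)$ bits in total. Enumerating the polynomials in Lemma 1 takes $\mathcal O(d\log p)=o(\log\ell)$ bits. By Lemma 2, every $1/8$-optimal point is negative if the machine accepts and positive if it rejects.

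The reduction proves one direction of the last statement. For the other, the algorithm above outputs one of $33$ grid points. Each bit of its output therefore defines a language in SC. ∎

## 6 Conclusion

Compositional convexity preserves the $\mathcal O(1/\epsilon^2)$ order of stochastic optimization, but it does not remove the sequential cost of depth. With one decision variable, polylogarithmic width and layers that are nonexpansive in the maximum norm, quasi-polynomially many queries per round still require $k^{1/3-\delta}$ rounds. The cause is that convex monotone layers admit error reduction at an additive cost in width.

We have not proved a matching upper bound for narrow layers. It remains open whether the exponent is $1/3$ or closer to the $1/2$ suggested by interior-point methods. Our results also leave open the case in which the product of the layers' Euclidean Lipschitz constants is bounded.
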